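# An Elementary Proof of the Stability Condition for Multi-sensor State Estimation with Periodically Coded Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** Several sensors observe a linear Gaussian system and send periodic linear combinations of their recent measurements over channels with independent packet losses. Sui, Marelli, Sun and Fu stated a stability condition for the minimum mean-square error (MMSE) estimator, asserted that random coding makes it as weak as possible, and gave a formula for the optimum. We give a short, self-contained treatment based on linear algebra, one counting argument and a least-squares observer with a fixed window. The condition is sufficient. When every channel has a positive loss probability, it is also necessary, boundary case included. Random coders with a long enough window are almost surely optimal among coders with the same period and packet dimensions. The formula for the optimum is false in its stated generality. We replace it by one valid for every system matrix and period, and recover the original for diagonalizable systems with positive arrival rates and suitable large periods.

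**Key words:** Networked state estimation, Packet loss, Linear coding, Mean-square stability.

## 1 Introduction

We consider a linear plant observed by several sensors, each connected to a central estimator by its own unreliable link. The question is how reliable the links must be for the expected error covariance to stay bounded, and how far coding at the sensors can lower this requirement.

For one sensor sending raw measurements, the existence of a critical loss probability was shown in [3]. Its value was determined for non-degenerate systems in [4] and for diagonalizable systems in [5]. Park and Sahai [6] treated arbitrary system matrices by grouping eigenvalues whose ratios are roots of unity. Their proof separates the groups by successive decoding and uses large-deviation and equidistribution estimates. Marelli, Sui, Rohr and Fu [2] obtained a criterion for random measurement equations driven by a hidden Markov model.

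Sending linear combinations of recent measurements was studied for one sensor in [7,8]. Sui, Marelli, Sun and Fu [1] extended this to several sensors. Their condition [1, Theorem 6] compares $|a_k|^2\Phi_k$ with $1$, where $a_k$ represents a group of eigenvalues and $\Phi_k$ is the exponential rate of the probability that this group remains unobservable. Their main result [1, Theorem 11] says that random periodic coding minimizes $\Phi_k$, and gives a formula for the minimum. These results rest on Theorem 14 and Propositions 18 and 24 of [2].

We treat the model of [1] without using any of those results. The paper makes three contributions.

1. We prove the stability condition directly. The main simplification is to fix the length of the observation window before considering the noise. Only finitely many observation matrices then occur, so their conditioning affects only an additive constant. Their kernels decide stability, and one estimate on these kernels gives both the condition and the value of $\Phi_k$. If every channel can lose packets, the boundary case left open in [1] is also settled.
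2. We prove that random coding with the window length required in [1] is optimal for each given period and packet dimensions. We also prove the large-period limit in [1, Corollary 14], with an explicit error bound.
3. We show that the finite-period formula in [1, Theorem 11] is false as stated. We give the correct value in all cases and prove the original formula under additional hypotheses, none of which can be omitted.

Several ingredients come from earlier work. The counting argument in Lemma 4 is a linear version, uniform in the initial point, of the induction of Bell, Ghioca and Tucker [9, Lemma 2.1 and Proposition 3.1]. Zeros of linear recurrences were connected to observability under packet loss in [10], through Skolem's theorem. Our expression for $\Phi_k$ is a periodic multi-sensor form of the one in [6], where parallel channels are also considered. The instability proof uses the familiar device of a long run of losses. The genericity argument in Lemma 10 is standard in network coding [11].

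Section 2 sets up the model. Section 3.1 gives the stability condition, and Section 3.2 treats random coding. Section 4 contains the counterexamples, and Section 5 concludes. Three proofs are placed in the Appendix.

**Notation 1.** We write $I_n$ for the identity matrix and $X^\dagger$ for the Moore–Penrose inverse. The Euclidean and operator norms are denoted by $\|\cdot\|$, and $\|e\|_2=(\mathbb E\|e\|^2)^{1/2}$. Subspaces are complex unless stated otherwise. Empty products and $0^0$ equal $1$.

## 2 Problem statement

The plant and the sensors $i=1,\dots,I$ obey
$$x_{t+1}=Ax_t+w_t,\qquad y^i_t=C^ix_t+v^i_t, \tag{1}$$
with $x_t\in\mathbb R^n$ and $y_t^i\in\mathbb R^{m_i}$. The noises are zero-mean, white and Gaussian, with constant covariances. The initial state $x_{t_0}$ is Gaussian with covariance $P_{t_0}$.

From sensor $i$ the estimator receives $\gamma^i_t\in\{0,1\}$ and
$$z^i_t=\gamma^i_tH^i_t\begin{bmatrix}y^i_t\\ \vdots\\ y^i_{t-L+1}\end{bmatrix}\in\mathbb R^{c_i}, \tag{2}$$
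where $c_i\ge1$ and $y^i_t$ is set to zero for $t\le t_0$. The coder has window length $L$ and period $P$, so $H^i_{t+P}=H^i_t$. A packet arrives ($\gamma^i_t=1$) with probability $p_i$ and is lost with probability $q_i=1-p_i$. The initial state, the noise samples and all the $\gamma^i_t$ are independent.

Let $P_{t+1|t}$ be the conditional covariance of $x_{t+1}$ given the data received at times $t_0,\dots,t$.

**Definition 2** (as in [1]). The MMSE estimator is *stable* if
$$\sup_{t_0\in\mathbb Z,\;P_{t_0}\ge0}\ \limsup_{t\to\infty}\|\mathbb EP_{t+1|t}\|<\infty .$$

Put $\xi_t=x_{t-L+1}$. For $t\ge t_0+L$,
$$z^i_t=\gamma^i_tH^i_t(F^i\xi_t+\varepsilon^i_t),\qquad F^i=\begin{bmatrix}C^iA^{L-1}\\ \vdots\\ C^i\end{bmatrix}, \tag{3}$$
where $\varepsilon^i_t$ is a fixed linear function of the noises at times $t-L+1,\dots,t$. The directions left unobserved during $[t,t+T)$ form the random subspace
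$$\mathcal K_{t,T}=\{x\in\mathbb C^n:\ \gamma^i_sH^i_sF^iA^{s-t}x=0\ \text{ for all } i \text{ and } t\le s<t+T\}. \tag{4}$$

Divide the nonzero eigenvalues of $A$ into *blocks* $k=1,\dots,K$, placing two in the same block when their ratio is a root of unity. The eigenvalue zero is allowed, but does not enter the stability condition. For block $k$, let

- $a_k$ be one of its eigenvalues;
- $\iota_k$ be the least positive exponent at which all its eigenvalues have the same power;
- $V_k$ be the sum of its generalized eigenspaces, and $d_k=\dim V_k$.

The matrix $A$ is invertible on $V_k$. Let $M=\operatorname{lcm}(P,\iota_1,\dots,\iota_K)$.

**Definition 3.** The *channel unreliability measure* of block $k$ is
$$\Phi_k=\max_{0\le t<M}\ \limsup_{T\to\infty}\ \mathbb P(\mathcal K_{t,T}\cap V_k\ne\{0\})^{1/T}. \tag{5}$$

This is the quantity defined in [1]. There the state is augmented by the last $L$ outputs. With $C$ the stack of the $C^i$, block $k$ of the augmented system consists of the vectors $(x,Cx,CA^{-1}x,\dots,CA^{1-L}x)$, $x\in V_k$. Hence the matrix $O_{t,T,k}$ of [1] has the rows of $\gamma^i_sH^i_sF^iA^{s-L+1}$ on $V_k$. It lacks full column rank exactly on the event in (5).

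## 3 Stability analysis for the MMSE estimator

We first treat an arbitrary periodic coder, and then a randomly drawn one.

### 3.1 Necessary and sufficient condition

Let $B=A^M$. Its nonzero eigenvalues are the numbers $a_k^M$, and no ratio of two distinct ones is a root of unity. Its generalized eigenspace at $a_k^M$ is $V_k$. Let $\Pi_k$ be the spectral projection onto $V_k$, which is a polynomial in $B$, and put
$$E_k=\ker(B-a_k^MI_n).$$
Since $z^M-a_k^M$ has simple roots, $E_k$ is the span of the ordinary eigenvectors of $A$ in block $k$.

A *slot* is a pair $\sigma=(i,s)$ with $0\le s<M$. Its $j$-th packet is the one sent by sensor $i$ at time $jM+s$. Put
$$D_\sigma=H^i_sF^iA^s,\qquad q_\sigma=q_i,\qquad \mathcal K_N=\mathcal K_{0,NM}.$$
Thus $x\in\mathcal K_N$ means that $D_\sigma B^jx=0$ whenever $0\le j<N$ and the $j$-th packet of $\sigma$ arrives.

We say that $\sigma$ *sees* $u$ if $D_\sigma u\ne0$, and define
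$$q(u)=\prod_{\sigma\text{ sees }u}q_\sigma,\qquad \varphi_k=\max_{0\ne u\in E_k}q(u). \tag{6}$$
The maximum exists because $q(u)$ takes finitely many values.

**Lemma 4.** *For every subspace $W\subseteq\mathbb C^n$ there is a function $r_W(N)=o(N)$ with the following property. If $B^jx\notin W$ for infinitely many $j$, then $B^jx\in W$ for at most $r_W(N)$ indices $0\le j<N$.*

**Proof.** See Appendix A. ∎

The next estimate yields both the value of $\Phi_k$ and the stability of the estimator.

**Lemma 5.** *For each $k$, as $N\to\infty$,*
$$\varphi_k^N\le\mathbb P(\mathcal K_N\cap V_k\ne\{0\})\le\mathbb P(\Pi_k\mathcal K_N\ne\{0\})\le(\varphi_k+o(1))^N. \tag{7}$$

**Proof.** Let $u$ attain the maximum in (6). With probability $\varphi_k^N$, every slot that sees $u$ loses all its packets $0\le j<N$. Then $u\in\mathcal K_N$, which gives the first inequality. The second is immediate.

For the third, let $r=o(N)$ be the largest of the integers $r_{\ker D_\sigma}(N)\le N$. Suppose that $x\in\mathcal K_N$ and $\Pi_kx\ne0$. Apply to $\Pi_kx$ the highest power of $B-a_k^MI_n$ that does not annihilate it. This gives a nonzero $u\in E_k$ of the form $u=f(B)x$, with $f$ a polynomial.

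If $D_\sigma B^jx=0$ for all large $j$, then also
$$a_k^{Mj}D_\sigma u=D_\sigma B^jf(B)x=0$$
for large $j$, so $\sigma$ does not see $u$. Lemma 4 therefore applies to $x$ and $\ker D_\sigma$ for every slot that sees $u$. Since $x\in\mathcal K_N$, each such slot has lost at least $N-r$ of its $N$ packets.

For one slot this has probability at most $\binom Nr q_\sigma^{N-r}$. The slots are independent, and there are at most $2^{IM}$ possibilities for the set of slots that see $u$. Hence
$$\mathbb P(\Pi_k\mathcal K_N\ne\{0\})\le2^{IM}\binom Nr^{IM}\varphi_k^{N-r}.$$
Finally, $r=o(N)$ implies $\binom Nr^{1/N}\to1$. ∎

**Theorem 6.** *For every periodic coder and every block $k$,*
$$\Phi_k=\varphi_k^{1/M}. \tag{8}$$
*The MMSE estimator is stable if $|a_k|^2\Phi_k<1$ for all $k$. If $p_i<1$ for all $i$, this condition is also necessary.*

**Proof.** See Appendix B. ∎

**Remark 7.** The hypothesis $p_i<1$ is not written in [1, Theorem 6], but necessity can fail without it. Take one sensor with $A=2$, $C^1=1$, $H^1_t=[1\ \ {-2}]$ and $p_1=1$. Then $H^1_tF^1=0$, so $|a_1|^2\Phi_1=4$. However, the start-up packet is $z^1_{t_0+1}=y^1_{t_0+1}$, and all later raw measurements can be recovered recursively. The estimator is therefore stable.

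### 3.2 Optimality of random coding

Let $\mathcal G^i_k$ be the span of the rows of $C^iA^l$, $l\ge0$, regarded as linear functionals on $V_k$.

**Definition 8** (as in [1]). A set $\mathcal L$ of sensors is *insufficient* if the spaces $\mathcal G^i_k$, $i\in\mathcal L$, annihilate a common nonzero vector of $V_k$. Counts $0\le M^i\le M$, $i\notin\mathcal L$, are *insufficient for* $\mathcal L$ if this remains true after adjoining any $c_iM^i$ elements of $\mathcal G^i_k$ for each $i\notin\mathcal L$. The maximal insufficient sets form $\mathbb L_k$. The maximal families of counts that are insufficient for $\mathcal L$ form $\mathbb M_k(\mathcal L)$.

The formula asserted in [1, Theorem 11] for random coders is
$$\Phi_k=\max_{\mathcal L\in\mathbb L_k}\ \max_{(M^i)\in\mathbb M_k(\mathcal L)}\ \prod_{i\notin\mathcal L}q_i^{\,1-M^i/M}. \tag{9}$$

To state a corrected version, let $\mathcal N_k$ consist of the tuples $(M^1,\dots,M^I)\in\{0,\dots,P\}^I$ with this property: whenever $c_iM^i$ elements are chosen from each $\mathcal G_k^i$, they annihilate a common nonzero vector of $E_k$. Also put
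$$\Psi_k=\max_{\mathcal L\in\mathbb L_k}\prod_{i\notin\mathcal L}q_i .$$

**Assumption 9.** The entries of the matrices $H^i_s$, $0\le s<P$, are drawn once from a distribution with a joint density. The matrices are then repeated periodically.

The *rank* of a set $S$ of slots is the rank of the stacked matrices $D_\sigma$, $\sigma\in S$, restricted to $E_k$.

An *assignment* prescribes the rows of $D_{(i,s)}$ on $V_k$ to be arbitrary elements of $\mathcal G^i_k$, for each $i$ and $0\le s<P$. It is extended to the remaining slots by $D_{(i,s+P)}=D_{(i,s)}A^P$. Every $P$-periodic coder with packet dimensions $c_i$ gives an assignment, whatever its window length.

**Lemma 10.** *Let Assumption 9 hold and $L\ge d_k$. With probability one, every set of slots has the largest rank that any assignment can give it.*

**Proof.** By the Cayley–Hamilton theorem, the rows of $F^i$ span $\mathcal G^i_k$. Since $A$ is invertible on $V_k$, we have $\mathcal G^i_kA=\mathcal G^i_k$. So the rows of each $F^iA^s$ also span $\mathcal G^i_k$, and every assignment is produced by complex matrices $H^i_s$ of window length $L$.

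The finitely many minors that determine the ranks are polynomials in the entries of these matrices. A polynomial that is nonzero at some complex point is nonzero at almost every real point. ∎

**Theorem 11.** *Let Assumption 9 hold and $L\ge d_k$. The following hold with probability one.*

*(a) The value $\Phi_k$, given by (6) and (8), is the minimum over all $P$-periodic coders with packet dimensions $c_i$ and any window length.*

*(b) If $\iota_k$ divides $P$, then*
$$\Phi_k=\max_{(M^i)\in\mathcal N_k}\ \prod_{i=1}^Iq_i^{\,1-M^i/P}. \tag{10}$$

*(c) If $P\ge d_k$, then*
$$\Psi_k\le\Phi_k\le\Psi_k^{\,1-(d_k-1)/P}. \tag{11}$$
*In particular, $\Phi_k\to\Psi_k$ as $P\to\infty$.*

*(d) Formula (9) holds if $A$ is diagonalizable on $V_k$, all $p_i>0$, $M=P$, and $P$ exceeds a threshold depending only on $A$, the $C^i$ and the $p_i$.*

**Proof.** See Appendix C. ∎

**Remark 12.** The period must be held fixed in (a). For one sensor with $A=2I_2$, $C^1=I_2$ and $c_1=1$, formula (10) gives $\Phi_1=q_1^{1-1/P}$. This strictly decreases with $P$ when $0<q_1<1$.

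## 4 Examples

The following examples satisfy the hypotheses of [1, Theorem 11] and violate (9). Each has one block, $L=n$, $c_i=1$ and $0<q_i<1$.

**A Jordan block.** Take one sensor and
$$A=\begin{bmatrix}2&1\\0&2\end{bmatrix},\qquad C^1=[1\ \ 0].$$
Here $M=P$ and $\mathbb L_1=\{\emptyset\}$. The largest insufficient count is $1$, so (9) gives $q_1^{1-1/P}$. But $E_1$ is a line, which almost surely every slot sees. Hence $\Phi_1=q_1$ for every $P$.

For $P=1$ this can be checked directly. The rows $[\alpha\ \ \beta]A^t=2^t[\alpha\ \ \beta+\alpha t/2]$ are pairwise independent when $\alpha\neq0$, so any two arrivals give full rank. With $p_1=0.9$ the estimator is stable, although (9) predicts instability.

The discrepancy comes from [2, Proposition 24], on which [1] relies. That result is set up for blocks having a power that is a scalar matrix [2, Notation 23].

**A period different from $M$.** Take one sensor, $A=\operatorname{diag}(2,2,2,-2)$, $C^1=I_4$ and any odd $P\ge3$. Then $M=2P$, and (9) gives $q_1^{1-3/(2P)}$.

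The rows $D_{(1,0)}$ and $D_{(1,1)}$ annihilate a common nonzero vector $u$ in the three-dimensional eigenspace of $A$. None of the four slots at times $0,1,P,P+1$ sees $u$. Hence $\Phi_1\ge q_1^{1-4/(2P)}$, which is strictly larger.

**A non-maximal insufficient set.** Take $A=2I_2$, $C^1=[1\ \ 0]$ and $C^2=I_2$. Then $M=P$, $\mathbb L_1=\{\{1\}\}$, and (9) gives $q_2$.

However, $(0,1)\in\mathcal N_1$, so $\Phi_1\ge q_1q_2^{1-1/P}$. This exceeds $q_2$ whenever $q_1^P>q_2$. If we allow $p_1=0$, it does so for every $P$.

## 5 Conclusion

For periodic linear coders and independent losses, stability can be studied through the kernels of the observation matrices on one fixed window. A counting lemma reduces these kernels to the eigenvector test (6), which is necessary and sufficient when all channels are lossy. The optimality of random coding for a given period then follows from generic rank. The optimality statement and the large-period limit of [1] are confirmed. Its finite-period formula must in general be replaced by (8), or by (10) when $\iota_k$ divides $P$.

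## Appendix A Proof of Lemma 4

Replace $\mathbb C^n$ by the range of $B^n$, $W$ by its intersection with that range, and $x$ by $B^nx$. This changes the number of visits to $W$ by at most $n$. We may therefore assume that $B$ is invertible.

For each $h\ge1$, the matrix $B$ is a polynomial in $B^h$. Indeed, $z\mapsto z^h$ is injective on the spectrum of $B$ and has nonzero derivative there. Hermite interpolation of its local inverses gives a polynomial $f$ such that $f(z^h)-z$ vanishes to order at least $n$ at every eigenvalue. Thus $f(B^h)=B$.

Let $r_W(N)$ be the largest number of visits to $W$ before time $N$, over all $x$ whose orbit lies outside $W$ infinitely often. We prove $r_W(N)=o(N)$ by induction on $\dim W$.

If $BW\subseteq W$, an orbit that enters $W$ stays there, so $r_W(N)=0$. This covers $W=\{0\}$.

Otherwise no power $B^h$, $h\ge1$, leaves $W$ invariant. Each $W_h=W\cap B^{-h}W$ then has smaller dimension than $W$. Fix $m\ge1$. A visit to $W$ that is followed by another within $m$ steps is a visit to some $W_h$ with $h\le m$. The remaining visits are more than $m$ steps apart. Hence
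$$r_W(N)\le\frac Nm+1+\sum_{h=1}^m r_{W_h}(N).$$
By induction, $\limsup_N r_W(N)/N\le1/m$. Since $m$ is arbitrary, the lemma follows. ∎

## Appendix B Proof of Theorem 6

**The value of $\Phi_k$.** Since $A$ is invertible on $V_k$, the event in (5) for one time interval implies the corresponding event for every subinterval. An interval of length $T$ lies between two intervals whose endpoints are multiples of $M$ and whose lengths differ from $T$ by less than $2M$. The law of $\mathcal K_{t,T}$ is $M$-periodic in $t$. Taking $T$-th roots in (7) therefore gives (8).

**Sufficiency.** Suppose that $|a_k|^{2M}\varphi_k<1$ for all $k$. Let $g_N$ be the norm of $B^N$ restricted to $\mathcal K_N$. For $N\ge n$ we have $B^N=\sum_kB^N\Pi_k$, and $\|B^N\Pi_k\|^{1/N}\to|a_k|^M$. By Lemma 5,
$$\|g_N\|_2\le\sum_k\|B^N\Pi_k\|\,\mathbb P(\Pi_k\mathcal K_N\ne\{0\})^{1/2}\le\sum_k\big(|a_k|^M\varphi_k^{1/2}+o(1)\big)^N\longrightarrow0 .$$
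Fix $N$ with $\|g_N\|_2\le\frac12$, and put $T=NM$.

Let $\tau\ge t_0+L$ run through the multiples of $T$, and stack the packets of $[\tau,\tau+T)$ into a vector $Z_\tau$. By (1) and (3),
$$Z_\tau=O_\tau\xi_\tau+\eta_\tau,\qquad \xi_{\tau+T}=B^N\xi_\tau+\omega_\tau,$$
where $\ker O_\tau=\mathcal K_{\tau,T}$, and $\eta_\tau,\omega_\tau$ are linear in the noises at times $\tau-L+1,\dots,\tau+T-1$. Starting from zero, define the observer
$$\hat\xi_{\tau+T}=B^N\big(\hat\xi_\tau+O_\tau^\dagger(Z_\tau-O_\tau\hat\xi_\tau)\big).$$
Its error $e_\tau=\xi_\tau-\hat\xi_\tau$ satisfies
$$e_{\tau+T}=B^N(I_n-O_\tau^\dagger O_\tau)e_\tau+\big(\omega_\tau-B^NO_\tau^\dagger\eta_\tau\big).$$

There are finitely many loss patterns in a window. The last bracket therefore has $\|\cdot\|_2$-norm at most a constant $\beta$, independent of $\tau$, $t_0$ and $P_{t_0}$.

The matrix $I_n-O_\tau^\dagger O_\tau$ is the orthogonal projection onto $\mathcal K_{\tau,T}$, which has the law of $\mathcal K_N$. It depends only on the losses in the current window, so it is independent of $e_\tau$. The triangle inequality, which needs no independence between the error and the noise, gives
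$$\|e_{\tau+T}\|_2\le\tfrac12\|e_\tau\|_2+\beta .$$
Hence $\limsup_\tau\|e_\tau\|_2\le2\beta$.

For $\tau\le t<\tau+T$, predict $x_{t+1}$ by $A^{t-\tau+L}\hat\xi_\tau$. This predictor is causal, and its horizon is less than $T+L$. Its asymptotic mean-square error is thus bounded independently of $t_0$ and $P_{t_0}$. The MMSE estimator does at least as well, and its mean-square error is $\operatorname{tr}\mathbb EP_{t+1|t}\ge\|\mathbb EP_{t+1|t}\|$. So it is stable.

**Necessity.** Suppose that all $q_i>0$ and that $|a_k|^{2M}\varphi_k\ge1$ for some $k$. Since $A$ is invertible on $E_k$, we can write a maximizer in (6) as $u=Au_0$, with $u_0\in E_k$ and $\|u_0\|=1$.

Take $t_0=-L$ and $P_{t_0}=\rho I_n$. Let $\zeta$ be the orthogonal projection of $x_{t_0}-\mathbb Ex_{t_0}$ onto the real span of $\operatorname{Re}u_0$ and $\operatorname{Im}u_0$. It is independent of $x_{t_0}-\zeta$, the noises and the losses.

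Consider the event that all packets sent before time $0$ are lost, and that every slot that sees $u$ loses its packets $0\le j<N$. Its probability is $\kappa\varphi_k^N$, where $\kappa=\prod_iq_i^L>0$.

The $j$-th packet of any other slot depends on $x_{t_0}$ through the real matrix $D_\sigma B^jA$. This matrix annihilates $u_0$, and hence also $\zeta$. On this event, the data before time $NM$ therefore do not involve $\zeta$, and
$$\operatorname{tr}P_{NM|NM-1}\ge\mathbb E\|A^{NM+L}\zeta\|^2\ge\rho\|A^{NM+L}u_0\|^2=\rho\,|a_k|^{2MN}\|A^Lu_0\|^2 .$$
It follows that, for every $N$,
$$\operatorname{tr}\mathbb EP_{NM|NM-1}\ge\kappa\rho\,\|A^Lu_0\|^2\big(|a_k|^{2M}\varphi_k\big)^N\ge\kappa\rho\,\|A^Lu_0\|^2 .$$
Since $A^Lu_0\neq0$ and $\rho$ is arbitrary, the supremum in Definition 2 is infinite. ∎

## Appendix C Proof of Theorem 11

Fix an outcome for which the conclusion of Lemma 10 holds. Call a set $S$ of slots *deficient* if its rank is less than $\dim E_k$. Equivalently, some nonzero $u\in E_k$ is seen by no slot of $S$. Then (6) and (8) say that, for any periodic coder,
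$$\Phi_k^M=\max_{S\text{ deficient}}\ \prod_{\sigma\notin S}q_\sigma . \tag{12}$$

**(a)** By Lemma 10, a set that is deficient for the random coder is deficient for every competing coder. The claim follows from (12).

**(b)** If $\iota_k$ divides $P$, then $A^P$ is a nonzero scalar on $E_k$. The slots $(i,s)$ and $(i,s+P)$ see the same vectors of $E_k$. So (12) holds with $P$ in place of $M$ and only the slots with $s<P$.

An assignment chooses the rows of these slots freely. By Lemma 10, a set containing $M^i$ such slots of each sensor $i$ is deficient exactly when $(M^i)\in\mathcal N_k$. This gives (10).

**(c)** Let $\mathcal L$ be insufficient. The vectors of $V_k$ annihilated by all $\mathcal G^i_k$, $i\in\mathcal L$, form a nonzero $A$-invariant subspace. It contains an eigenvector $u\in E_k$, and no slot of a sensor in $\mathcal L$ sees $u$. Hence $\Phi_k\ge\prod_{i\notin\mathcal L}q_i$, which gives the lower bound.

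Conversely, let $0\ne u\in E_k$. The set $\mathcal L$ of sensors for which $\mathcal G^i_k$ annihilates $u$ is insufficient. Fix $i\notin\mathcal L$. Any $d_k$ slots of sensor $i$ whose times are distinct modulo $P$ can be assigned rows spanning $\mathcal G^i_k$. By Lemma 10, their actual rows span the restriction of $\mathcal G^i_k$ to $E_k$, so one of these slots sees $u$.

The slots of sensor $i$ that do not see $u$ therefore occupy at most $d_k-1$ residue classes modulo $P$. Hence
$$q(u)^{1/M}\le\prod_{i\notin\mathcal L}q_i^{\,1-(d_k-1)/P}\le\Psi_k^{\,1-(d_k-1)/P}.$$

**(d)** Now $E_k=V_k$ and $M=P$, and we may assume $P\ge d_k$. Counts that are insufficient for $\mathcal L$, completed by $M^i=P$ for $i\in\mathcal L$, belong to $\mathcal N_k$. By (10), the right side of (9) is at most $\Phi_k$. If $\Psi_k=0$, then $\Phi_k=0$ by (11), and we are done.

Suppose that $\Psi_k>0$. Take maximizing counts in (10), and let $\mathcal L=\{i:M^i\ge d_k\}$. For $i\in\mathcal L$, the $c_iM^i$ chosen elements can span $\mathcal G_k^i$. So $\mathcal L$ is insufficient, and the remaining counts are insufficient for it. Moreover,
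$$\Psi_k\le\Phi_k\le\prod_{i\notin\mathcal L}q_i^{\,1-M^i/P}\le\Big(\prod_{i\notin\mathcal L}q_i\Big)^{1-(d_k-1)/P}. \tag{13}$$

Put $\bar q=\max_iq_i<1$, and let $P$ be so large that $(\bar q\,\Psi_k)^{1-(d_k-1)/P}<\Psi_k$. If $\mathcal L$ were not maximal, we would have $\prod_{i\notin\mathcal L}q_i\le\bar q\,\Psi_k$, contradicting (13). Hence $\mathcal L\in\mathbb L_k$.

Enlarging the remaining counts to a member of $\mathbb M_k(\mathcal L)$ cannot decrease $\prod_{i\notin\mathcal L}q_i^{1-M^i/P}$. By (13), $\Phi_k$ is therefore at most the right side of (9). ∎
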